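\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}

\title{How Much Do Equivariance Identities Certify?\\ Sharp Bounds for Gradients, Hessians and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A symmetry of a loss forces identities on its gradient and Hessian. Detecting a symmetry requires the converse: at how many points must these identities hold before a candidate transformation is guaranteed to be a symmetry? We study this question for analytic losses and identities of every order. For transformations that move $n$ parameters with velocities affine in $m$ parameters, gradient identities need $n(m+1)$ points in the worst case. Hessian identities need at most $n+\lfloor m/2\rfloor$, and an explicit last-layer model shows that this is exact when $n\ge 3\lfloor m/2\rfloor+3$, although counting equations predicts $n$. Identities of order $r\ge3$ need exactly $\lceil 2n/r\rceil$ points for every $m$, with at most finitely many exceptional pairs $(n,r)$. In particular, gradients and Hessians at $\lfloor 3d/2\rfloor$ random points determine all affine symmetries of any analytic loss in $d$ parameters. Passing from first to second order therefore gains a factor of order $d$, and passing to any fixed higher order gains only a further constant.
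\end{abstract}

\section{Introduction}

Parameter symmetries constrain both the gradient and the curvature of a loss \cite{kunin}. Yang and Ziyin \cite{toolbox} organize these constraints into a toolbox of first- and second-order identities, valid for general equivariances, and argue that the second-order identities add substantially to Noether-type arguments. They leave open how to validate a local equivariance that is not known in advance, and propose looking for second-order signatures. This raises two quantitative questions. How much more do the Hessian identities reveal than the gradient identity? How much would be gained by extending the toolbox to higher orders?

A related literature discovers symmetries from first-order information. The Lie algebra of a polynomial or a trained network can be computed as the null space of linear constraints collected at sample points \cite{kayal,liegg,otto}, and infinitesimal invariance has been used to learn parameter-space symmetries \cite{zhao}. For symmetries of manifolds, Cahill, Mixon and Parshall \cite{liepca} give a lower bound on the sample size by counting equations, and show that it is attained by subspaces and certain quadrics. The general guarantees we know of use one point per unknown. For example, the recent algorithm of Biaggi et al.\ \cite{biaggi} samples $d^2$ points of a variety in $d$-dimensional space. We know of no earlier subquadratic guarantee for the Hessian identities of an arbitrary analytic loss.

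In this work, we measure a family of identities by its \emph{probe complexity}, the number of points at which it must be checked to exclude every false candidate. At the second order, we prove a linear upper bound with no genericity assumption on the loss. We also construct a model on which false candidates survive well after the equations outnumber the unknowns, for exactly as long as the upper bound allows. At higher orders this effect disappears, and the worst case comes from functions of a single variable.

Our arguments draw on the study of secant varieties and interpolation. Lemma~\ref{lem:core} is a form of the stationarity argument of \AA dlandsvik \cite{adlandsvik}, Nenashev \cite{nenashev}, and Taveira Blomenhofer and Casarotti \cite{bc}. The last of these works obtains rank bounds from an irreducible group action. An arbitrary loss has no such action, and we use restriction to affine subspaces in its place. Our second-order example uses the classical fact that squares produce unexpected double points, as in Clebsch's plane quartics and in quadratic embeddings of scrolls (see \cite{cc}). Its new ingredient is to realize all these squares with the fewest possible features, by a commutator argument in the style of Strassen \cite{strassen}. The higher-order bound uses Galligo's generic initial monomials \cite{galligo} and, in one step, the multiset Nullstellensatz \cite{kos}. We prove each of these tools in the form needed.

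\paragraph{Organization.}
Section~\ref{sec:prelim} defines the tests, and Section~\ref{sec:main} states the main bounds. Sections~\ref{sec:first}--\ref{sec:higher} give their consequences at the first, second and higher orders, including the extremal example and the extension to equivariance. The appendix contains the proofs.

\section{Preliminaries: Defects and Probes}\label{sec:prelim}

Let $\Omega\subseteq\R^d$ be nonempty, open and connected, and let $L:\Omega\to\R$ be real analytic. The set $\Omega$ may be small. For a ReLU network with an analytic output loss, it can be any ball on which the activation patterns of the training set are constant.

The \textbf{defect} of a polynomial vector field $X$ is
\[
\phi_X(\theta)=\langle\nabla L(\theta),X(\theta)\rangle .
\]
We call $X$ a \textbf{symmetry} if $\phi_X\equiv0$. Equivalently, its flow $H(\theta,\lambda)$ preserves $L$ while it remains in $\Omega$. For this flow, with $\lambda=0$ and trivial action on outputs, the identities of \cite[Theorem~1]{toolbox} become
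\[
\text{(i)}\ \ \langle\nabla L,X\rangle=0,\qquad
\text{(ii)}\ \ \nabla^2L\,X=-(\nabla X)^\top\nabla L,\qquad
\text{(iii)}\ \ X^\top\nabla^2L\,X=-\langle\nabla L,(\nabla X)X\rangle .
\]
At a point $p$, identity (i) says that $\phi_X(p)=0$, identity (ii) says that $\nabla\phi_X(p)=0$, and (iii) follows from (ii). Further differentiation extends the toolbox to every order.

\begin{definition}[Tests and probe complexity]
A function \textbf{vanishes to order $r$} at $p$ if all its derivatives of order less than $r$ are zero there. A field $X$ \textbf{passes the order-$r$ test} at $p$ if $\phi_X$ vanishes to order $r$ at $p$. Let $\X$ be a finite-dimensional space of fields. Points $p_1,\dots,p_N\in\Omega$, called \textbf{probes}, \textbf{certify} $\X$ if every $X\in\X$ that passes at all of them is a symmetry. We write $N_r(L,\X)$ for the least number of probes that certify $\X$ with the order-$r$ test.
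\end{definition}

The order-$r$ test is linear in $X$ and uses derivatives of $L$ up to order $r$. At certifying probes, one null-space computation therefore returns exactly the symmetries in $\X$. If some $N$ probes certify, then almost all $N$-tuples do (Lemma~\ref{lem:generic}). Our upper bounds thus hold almost surely for random probes with a joint density, while our lower bounds hold even for probes chosen with full knowledge of $L$.

\section{Main Results: The Probe Complexity of Symmetry}\label{sec:main}

\subsection{Block Transformations}

A search for symmetries is often restricted to chosen layers. The following classes describe such a search.

\begin{definition}[Block class]
For $I,J\subseteq\{1,\dots,d\}$, let $\X_{I,J}$ consist of the fields for which $X_i$ is an affine function of $(\theta_j)_{j\in J}$ when $i\in I$, and $X_i=0$ otherwise. Let $N_r(n,m)$ be the maximum of $N_r(L,\X_{I,J})$ over all $d,\Omega,L$ and all $I,J$ with $|I|=n$ and $|J|=m$.
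\end{definition}

\begin{theorem}[Probe complexity at every order]\label{thm:block}
There is an absolute constant $n_0$ such that the following hold for all $n,m\ge1$.
\begin{enumerate}
\item \textbf{(First order).} $N_1(n,m)=n(m+1)$.
\item \textbf{(Second order).} $n\le N_2(n,m)\le n+\lfloor m/2\rfloor$, and
\[
N_2(n,m)=n+\lfloor m/2\rfloor\qquad\text{if } n\ge3\lfloor m/2\rfloor+3 .
\]
\item \textbf{(Higher orders).} For every $r\ge3$ we have $N_r(n,m)\ge\lceil 2n/r\rceil$, and
\[
N_r(n,m)=\lceil 2n/r\rceil\qquad\text{if } n\ge n_0\ \text{ or }\ r\ge2n .
\]
\end{enumerate}
\end{theorem}

The first statement is elementary and serves as a baseline. The other two do not follow from counting equations. For defects that depend on $m$ variables, a second-order probe supplies $m+1$ equations on $n(m+1)$ unknowns, which suggests that $n$ probes suffice. The second statement shows that this prediction can be too small by $\lfloor m/2\rfloor$, and never by more. From the third order on, the answer no longer depends on $m$.

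\subsection{Unrestricted Transformations}

For $s\ge1$, let $\X_s$ be the space of all polynomial fields of degree at most $s$ on $\R^d$. Its dimension is $D=d\binom{d+s}{s}$. Let $M_r(d,s)$ be the maximum of $N_r(L,\X_s)$ over $\Omega$ and $L$.

\begin{theorem}[Affine and polynomial symmetries]\label{thm:full}
For all $d,s\ge1$,
\[
M_1(d,s)=D,\qquad \frac{D}{d+1}\le M_2(d,s)\le\frac{D}{d+1}+\frac d2 .
\]
In particular, $M_1(d,1)=d(d+1)$ and $d\le M_2(d,1)\le\lfloor3d/2\rfloor$. For $r\ge3$ and $d\ge n_0$,
\[
\lceil(2d-1)/r\rceil\le M_r(d,1)\le\lceil2d/r\rceil .
\]
\end{theorem}

For $s\ge2$, the two second-order bounds agree up to a factor $1+O(1/d)$. The two higher-order bounds coincide unless $r$ divides $2d-1$, so they coincide for every even $r$.

\section{First-Order Consequences: A Gap for Individual Losses}\label{sec:first}

The advantage of Hessians over gradients is not confined to worst-case losses.

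\begin{corollary}\label{cor:instance}
If the affine symmetries of $L$ form a space of dimension $a$, then
\[
N_1(L,\X_1)=d(d+1)-a,\qquad d-\frac a{d+1}\le N_2(L,\X_1)\le\frac{3d}2 .
\]
\end{corollary}

Whenever $a=o(d^2)$, the gradient identity needs $(1+o(1))d^2$ probes, and the second-order guarantee is within a factor $3/2+o(1)$ of the best possible for that particular loss.

\section{Second-Order Consequences: False Symmetries and Random Tests}\label{sec:second}

\subsection{False Symmetries of the Last Layer}

The extremal example for Theorem~\ref{thm:block}(2) has the last-layer form studied in \cite[Section~5.3]{toolbox}.

\begin{theorem}[False symmetries]\label{thm:false}
Let $q\ge1$ and $n\ge3q+3$. There is an analytic feature map $h:(0,\infty)\times\R^{2q-1}\to\R^n$ with the following property. Let $f(w,y)=\langle w,h(y)\rangle$ and $L=\ell\circ f$, where $\ell:\R\to\R$ is analytic and nonconstant. For any $n+q-1$ probes, there is a transformation
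\[
H\big((w,y),\lambda\big)=\big(w+\lambda(Ay+b),\,y\big)
\]
that satisfies \textup{(i)}, \textup{(ii)} and \textup{(iii)} at every probe but does not preserve $L$.
\end{theorem}

The transformation changes the output by $\lambda\sigma(y)^2$, where $\sigma$ vanishes at the probes. The value and gradient of this change are both zero there, so the identities cannot detect it. The model is fixed before the probes are chosen.

\subsection{Per-Sample Hessians}

A symmetry of an architecture holds for every data point. Certifying this stronger property takes no additional probes, even if each probe sees only one example.

\begin{corollary}\label{cor:data}
Let $L_\xi(\theta)$ be jointly analytic on $\Xi\times\Omega$, where the data domain $\Xi$ is a connected open subset of a Euclidean space. Draw $n+\lfloor m/2\rfloor$ independent pairs $(\xi_i,p_i)$ from a distribution with a density, where $n=|I|$ and $m=|J|$. Almost surely, every $X\in\X_{I,J}$ that satisfies \textup{(i)} and \textup{(ii)} for $L_{\xi_i}$ at $p_i$, for all $i$, is a symmetry of $L_\xi$ for all $\xi\in\Xi$.
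\end{corollary}

\subsection{General Equivariance}

Let $f:\Omega\to\R^c$ be analytic. An affine field $X$ with flow $H$ and a matrix $B\in\R^{c\times c}$ give a \textbf{local equivariance} if the residual $R=(\nabla f)X-Bf$ vanishes on $\Omega$. Equivalently, $f(H(\theta,\lambda))=e^{\lambda B}f(\theta)$ while the flow remains in $\Omega$. For the linear loss $\langle z,\cdot\rangle$, the general identities (i) and (ii) of \cite{toolbox} say that $\langle z,R\rangle$ and its gradient vanish.

\begin{corollary}\label{cor:equiv}
Draw $\lfloor3(d+c)/2\rfloor$ independent pairs $(p_i,z_i)$ from a distribution with a density on $\Omega\times\R^c$. Almost surely, the local equivariances $(X,B)$ are exactly the solutions of the linear system
\[
R(p_i)=0,\qquad \nabla\langle z_i,R\rangle(p_i)=0\qquad\text{for all } i .
\]
\end{corollary}

For this class of transformations, the corollary supplies a second-order signature of the kind proposed in \cite{toolbox}. The probes may lie in an arbitrarily small neighborhood of a trained model.

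\section{Higher-Order Consequences: Testing at a Single Point}\label{sec:higher}

One might hope to recognize a local symmetry from a few derivatives at a single point. The order required in fact grows with the dimension.

\begin{corollary}\label{cor:single}
Let $d\ge2$. For every analytic $L$, the order-$2d$ test at almost any single point certifies $\X_1$. There is an analytic $L$ on $\R^d$ for which the order-$(2d-2)$ test certifies $\X_1$ at no single point.
\end{corollary}

\section{Discussion}

\paragraph{The role of the second order.}
For affine symmetries, the worst-case number of probes is $d(d+1)$ at order one, between $d$ and $3d/2$ at order two, and about $2d/r$ at order $r\ge3$. As a means of certification, the step from gradients to Hessians taken in \cite{toolbox} is the only step that changes the growth rate in $d$.

\paragraph{Two sources of false candidates.}
Defects that depend on one variable give the bound $\lceil2n/r\rceil$ at every order. At order two, squares give a stronger obstruction. Theorem~\ref{thm:block}(3) shows that, for large $n$, no such stronger obstruction exists at any higher order.

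\paragraph{Limitations and future directions.}
\begin{itemize}
\item \textbf{Remaining constants.} We do not determine $N_2(n,m)$ in general when $n<3\lfloor m/2\rfloor+3$, and the factor $3/2$ between the bounds on $M_2(d,1)$ remains open. Our $n_0$ is very large, although for a given $r$ the proof needs only $n\ge225r^4$. We know of no exception to the formula $\lceil2n/r\rceil$ for $r\ge3$.
\item \textbf{Computation and noise.} We count points and assume exact derivatives. A Hessian can cost as much as $d$ gradients, so the bounds do not imply a saving in arithmetic. Approximate equivariances would require estimates on the conditioning of the tests.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{toolbox} Y.~Yang and L.~Ziyin. An equivariance toolbox for learning dynamics. arXiv preprint, December 2025.
\bibitem{kunin} D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~Yamins and H.~Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}, 2021.
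\bibitem{kayal} N.~Kayal. Affine projections of polynomials. \emph{STOC}, 2012.
\bibitem{liegg} A.~Moskalev, A.~Sepliarskaia, I.~Sosnovik and A.~Smeulders. LieGG: Studying learned Lie group generators. arXiv:2210.04345, 2022.
\bibitem{otto} S.~E. Otto, N.~Zolman, J.~N. Kutz and S.~L. Brunton. A unified framework to enforce, discover, and promote symmetry in machine learning. arXiv:2311.00212, 2023.
\bibitem{zhao} B.~Zhao, N.~Dehmamy, R.~Walters and R.~Yu. Discovering symmetries in neural network parameter spaces. arXiv:2609.33527, 2026.
\bibitem{liepca} J.~Cahill, D.~G. Mixon and H.~Parshall. Lie PCA: Density estimation for symmetric manifolds. arXiv:2008.04278, 2020.
\bibitem{biaggi} B.~Biaggi, J.~Draisma, F.~Gesmundo, A.~Maraj and M.~Mi\v sinov\'a. Computing the continuous symmetries of a parametrized variety. arXiv:2607.02676, 2026.
\bibitem{adlandsvik} B.~\AA dlandsvik. Varieties with an extremal number of degenerate higher secant varieties. \emph{J. Reine Angew. Math.} 392, 1988.
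\bibitem{nenashev} G.~Nenashev. A note on Fr\"oberg's conjecture for forms of equal degrees. \emph{C. R. Math.} 355, 2017.
\bibitem{bc} A.~Taveira Blomenhofer and A.~Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
\bibitem{cc} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354, 2002.
\bibitem{strassen} V.~Strassen. Rank and optimal computation of generic tensors. \emph{Linear Algebra Appl.} 52/53, 1983.
\bibitem{galligo} A.~Galligo. \`A propos du th\'eor\`eme de pr\'eparation de Weierstrass. \emph{Lecture Notes in Math.} 409, 1974.
\bibitem{kos} G.~K\'os and L.~R\'onyai. Alon's Nullstellensatz for multisets. \emph{Combinatorica} 32, 2012.
\end{thebibliography}

\appendix
\section{Proofs}

We begin with three lemmas about a finite-dimensional space $W$ of analytic functions on a connected open set. A \emph{test} is a finite set of partial derivative operators that includes the identity. For a tuple $\mathbf p$ of $j$ points, let $W(\mathbf p)$ consist of the members of $W$ for which these derivatives all vanish at every point of $\mathbf p$. Let $w_j$ be the minimum of $\dim W(\mathbf p)$ over $j$-tuples, and call $\mathbf p$ \emph{regular} if it attains this minimum. Put
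\[
\nu(W)=\min\{j:w_j=0\},\qquad \kappa(W)=w_0-w_1 .
\]
Thus $\kappa(W)$ is the largest number of independent conditions imposed by one point. We write $\nu_r$ for the order-$r$ test. For the \emph{defect space} $W=\{\phi_X:X\in\X\}$ we have $N_r(L,\X)=\nu_r(W)$.

\begin{lemma}[Generic probes]\label{lem:generic}
The regular $j$-tuples form an open set with null complement, on which $W(\mathbf p)$ varies continuously. Moreover $\nu(W)\le\dim W$ and $\nu_1(W)=\dim W$.
\end{lemma}

\begin{proof}
The space $W(\mathbf p)$ is the kernel of a matrix that is analytic in $\mathbf p$. The locus of maximal rank is open, and its complement lies in the zero set of a nonzero analytic minor. The kernel is continuous where the rank is constant. A nonzero $W(\mathbf p)$ can always be made smaller by adding a point at which one of its members is nonzero. For the order-one test, each point removes at most one dimension.
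\end{proof}

If $N=\nu(W)\ge1$, define the \emph{core} $W^\circ$ as the sum of the spaces $W(\mathbf p)$ over all regular $(N-1)$-tuples $\mathbf p$.

\begin{lemma}[Stationarity]\label{lem:core}
We have $\nu(W^\circ)=N$, and for every integer $1\le k\le\kappa(W^\circ)$,
\[
N\le\frac{\dim W^\circ}{k}+\frac{k-1}2 .
\]
\end{lemma}

\begin{proof}
For regular $(N-1)$-tuples, $W^\circ(\mathbf p)=W(\mathbf p)\ne0$. Together with $W^\circ\subseteq W$, this gives $\nu(W^\circ)=N$. By continuity, a linear functional that annihilates $W^\circ(\mathbf p)$ for almost every $(N-1)$-tuple annihilates $W^\circ$.

From now on, regularity and the numbers $w_j$ refer to $W^\circ$. For a tuple $A$, let $T_A$ be the annihilator of $W^\circ(A)$ in the dual of $W^\circ$, so that $T_A=\sum_{a\in A}T_a$. Put $k_j=w_{j-1}-w_j$. If $A$ has $j-1$ points and all subtuples of $(z,A)$ are regular, then
\[
k_j=k_1-\dim(T_z\cap T_A).
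\]
Hence $k_1\ge\dots\ge k_N\ge1$.

Suppose that $k_j=k_{j+1}$ for some $j<N$. We claim that $k_j=k_1$. As long as all subtuples are regular, adding a point to a $(j-1)$-tuple $A$ leaves $T_z\cap T_A$ unchanged, because the dimension does not increase. Exchanging one point of $A$ for another therefore also leaves it unchanged. By Fubini's theorem, fix $(z,A)$ such that all subtuples of $(z,A,\mathbf p)$ are regular for almost every $(N-1)$-tuple $\mathbf p$. Exchanging the points of $A$ one at a time for points of $\mathbf p$ gives $T_z\cap T_A\subseteq T_{\mathbf p}$. The first paragraph now gives $T_z\cap T_A=0$, which proves the claim.

The sequence $k_j$ thus decreases strictly once it is below $k_1=\kappa(W^\circ)$. It follows that $k_{N+1-i}\ge\min(i,k)$, and
\[
\dim W^\circ=\sum_{j=1}^Nk_j\ge\sum_{i=1}^N\min(i,k)\ge kN-\frac{k(k-1)}2 .\qedhere
\]
\end{proof}

The next lemma allows an additional variable $\xi\in\Xi$ that the test does not differentiate. Except in Corollary~\ref{cor:data}, we take $\Xi$ to be a single point.

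\begin{lemma}[Restriction]\label{lem:restrict}
Let $W\ne0$ consist of analytic functions on $\Xi\times\Omega$, and let the test consist of the value and the $\theta$-gradient. There is an affine subspace $S\subseteq\R^d$ of dimension $\kappa(W)-1$ such that no nonzero member of $W$ vanishes on $\Xi\times(S\cap\Omega)$.
\end{lemma}

\begin{proof}
Take a basis $\phi_0,\dots,\phi_M$ and a regular point $(\xi_0,p)$ at which $\phi_0\ne0$. Near this point, the $\theta$-Jacobian of $F=(\phi_1/\phi_0,\dots,\phi_M/\phi_0)$ has constant rank $\kappa(W)-1$. Let $S$ pass through $p$, with direction space complementary to the kernel of this Jacobian at $(\xi_0,p)$. It remains complementary at $(\xi,p)$ for $\xi$ near $\xi_0$.

For each such $\xi$, the constant rank theorem shows that every value of $F(\xi,\cdot)$ on a sufficiently small neighborhood of $p$ is also taken at a nearby point of $S$. Every member of $W$ is $\phi_0$ times an affine function of $F$. A member that vanishes on $\Xi\times(S\cap\Omega)$ therefore vanishes near $p$ in $\{\xi\}\times\Omega$, and hence on all of $\{\xi\}\times\Omega$. This holds for all $\xi$ near $\xi_0$, so the member is zero.
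\end{proof}

\subsection{The Second-Order Upper Bounds}\label{app:second}

Let $W$ be the defect space, which we may assume is nonzero, and put $\kappa=\kappa(W^\circ)\le d+1$. Apply Lemma~\ref{lem:restrict} to $W^\circ$ to obtain $S$ of dimension $\kappa-1$. The restriction of $\phi_X$ to $S$ depends only on the restriction of $X$ to $S$, so
\[
\dim W^\circ\le\dim\{X|_S:X\in\X\}.
\]

For $\X_{I,J}$, the right-hand side is at most $nk$, where $k=\min(\kappa,m+1)$. Lemma~\ref{lem:core} gives
\[
\nu(W)\le n+\frac{k-1}{2}\le n+\frac m2 .
\]

For $\X_s$, the right-hand side is at most $d\binom{\kappa-1+s}{s}$. The ratio $\binom{\kappa-1+s}{s}/\kappa=(\kappa+1)\cdots(\kappa+s-1)/s!$ is nondecreasing in $\kappa$. Lemma~\ref{lem:core} with $k=\kappa$ therefore gives $\nu(W)\le D/(d+1)+d/2$.

\subsection{Proof of Theorem~\ref{thm:false}}

A product of two function spaces denotes the span of the pairwise products. Put $\delta=n-3q\ge3$ and $t=y_1^{1/\delta}$, and let $P_j$ be the space of polynomials in $t$ of degree at most $j$. Define
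\begin{align*}
Z&=\operatorname{span}(y_2,\dots,y_{2q}), & V&=\operatorname{span}(1,t^\delta)+Z,\\
E&=P_{\delta+1}+P_1Z, & \widehat U&=P_{\delta+2}+P_2Z .
\end{align*}
Then $V$ is the space of affine functions of $y$, and
\[
\dim E=\delta+4q=n+q,\qquad \dim\widehat U=\delta+6q=n+3q .
\]
Since $P_{2\delta+2}=P_{\delta+2}+t^\delta P_{\delta+2}$, we have
\begin{equation}\label{eq:squares}
E\cdot E=P_{2\delta+2}+P_{\delta+2}Z+P_2ZZ\subseteq\widehat UV .
\end{equation}
We will find an $n$-dimensional subspace $U\subseteq\widehat U$ with $UV=\widehat UV$.

\paragraph{Choice of the features.}
Label the basis $1,y_1,\dots,y_{2q}$ of $V$ as $v_a$, with $a\in\{0,1,\dots,q,1',\dots,q'\}$. Because $\delta\ge3$, every element of $P_2V\subseteq\widehat U$ has a unique expression $\sum_ac_av_a$ with $c_a\in P_2\cong\R^3$.

Let $B_0=\operatorname{diag}(0,1,2)$, let $C$ be a cyclic permutation matrix of order three, and put $B_i=B_0+iC$. The commutator $[B_0,C]$ has the same nonzero positions as $C$, so it is invertible. Hence so are
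\[
[B_i,C]=[B_0,C]\qquad\text{and}\qquad[B_i,B_j]=(j-i)[B_0,C]\quad(i\ne j).
\]
Define a surjective linear map $T:P_2V\to\R^{3q}$ by
\[
T\Big(\sum_ac_av_a\Big)=\big(c_{i'}-B_ic_i-Cc_0\big)_{i=1}^q ,
\]
and extend it linearly to $\widehat U$. Its kernel $U\subseteq\widehat U$ has dimension $n$. Let the coordinates of $h$ be a basis of $U$.

\paragraph{Proof that $UV=\widehat UV$.}
For a skew array $\omega_{ab}=-\omega_{ba}\in\R^3$, put
\[
\Phi(\omega)=\Big(T\Big(\sum_a\omega_{ab}v_a\Big)\Big)_b .
\]
The domain and target of $\Phi$ both have dimension $3q(2q+1)$. Suppose that $\Phi(\omega)=0$, that is,
\begin{equation}\label{eq:skew}
\omega_{i'b}=B_i\omega_{ib}+C\omega_{0b}\qquad\text{for all } 1\le i\le q\text{ and all } b .
\end{equation}
The choices $b=0$ and $b=i$ give $\omega_{0i'}=B_i\omega_{0i}$ and $\omega_{i'i}=C\omega_{0i}$. The choice $b=i'$ then gives $[B_i,C]\omega_{0i}=0$. Thus $\omega_{0b}=0$ for all $b$, and $\omega_{ii'}=0$ for all $i$.

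For $i\ne j$, equation \eqref{eq:skew} and skewness now give $\omega_{i'j}=B_i\omega_{ij}$ and $\omega_{ij'}=B_j\omega_{ij}$. They also give
\[
B_iB_j\omega_{ij}=\omega_{i'j'}=B_jB_i\omega_{ij}.
\]
Hence $\omega_{ij}=0$, and so $\omega=0$. This shows that $\Phi$ is bijective.

Given $\sum_b\widehat u_bv_b\in\widehat UV$, choose $\omega$ with $\Phi(\omega)=(T\widehat u_b)_b$. Then $u_b=\widehat u_b-\sum_a\omega_{ab}v_a$ lies in $U$. By skewness, $\sum_bu_bv_b=\sum_b\widehat u_bv_b$, as required.

\paragraph{The false symmetry.}
Given $n+q-1$ probes, choose a nonzero $\sigma\in E$ that vanishes at their $y$-coordinates. By \eqref{eq:squares} we have $\sigma^2\in UV$, so $\sigma(y)^2=\langle Ay+b,h(y)\rangle$ for some matrix $A$ and vector $b$. The field $X=(Ay+b,0)$ has defect
\[
\phi_X=\ell'(f)\,\sigma^2 ,
\]
which vanishes to order two at every probe. The function $f$ takes every real value and $\ell$ is nonconstant, so $\ell'(f)$ is not identically zero. A product of nonzero analytic functions on a connected set is nonzero. Hence $X$ is not a symmetry. \qed

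\subsection{Reduction to Monomials}

Let $e_1,\dots,e_d$ be the unit vectors, and put $e_0=0$ and $x_0=1$. A finite set $\Lambda\subseteq\N^d$, where $0\in\N$, is \emph{stable} if
\[
\alpha\in\Lambda,\quad\alpha_j\ge1,\quad0\le i<j\qquad\Longrightarrow\qquad\alpha-e_j+e_i\in\Lambda .
\]
In terms of monomials, one may delete a factor or replace it by an earlier variable. Write $\Lambda_k$ for the members supported on the first $k$ coordinates, and $\nu_r(\Lambda)$ for $\nu_r(\operatorname{span}\{x^\alpha:\alpha\in\Lambda\})$. Adding unused variables does not change $\nu_r(\Lambda)$, and we do so freely.

\begin{lemma}\label{lem:monomial}
Let $W\ne0$ be the defect space of $\X_{I,J}$, with $|I|=n$. There is a nonempty stable set $\Lambda$ such that $\nu_r(W)\le\nu_r(\Lambda)$ for every $r$, and
\begin{equation}\label{eq:density}
|\Lambda_k|\le n(k+1)\qquad\text{for all } k\ge0 .
\end{equation}
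\end{lemma}

\begin{proof}
Write $\alpha\prec\beta$ if $\alpha_j<\beta_j$ at the last coordinate where they differ. This is a well-order compatible with addition. A \emph{chart} is an invertible affine map $g$ with $g(0)\in\Omega$. For each chart, Gaussian elimination on Taylor series gives a basis $(\phi_\alpha)_{\alpha\in\Lambda(g)}$ of $W$ with
\[
\phi_\alpha\circ g=x^\alpha+\text{terms with exponents}\succ\alpha .
\]
Choose $g$ to minimize $\tau(g)=\sum_{\alpha\in\Lambda(g)}\alpha$ under $\prec$, and put $\Lambda=\Lambda(g)$.

\emph{Stability.} Fix a basis of $W$. For a list $B$ of $\dim W$ exponents and a chart $g'$, let $\Delta_B(g')$ be the determinant of the corresponding Taylor coefficients in that chart. It is nonzero for $B=\Lambda(g')$. If it is nonzero, expanding the determinant in the triangular basis above matches the members of $B$ with members of $\Lambda(g')$ that are no larger. Thus the sum of $B$ is $\succeq\tau(g')$, with equality only if $B$ lists $\Lambda(g')$.

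Suppose that $\alpha\in\Lambda$, $\alpha_j\ge1$ and $0\le i<j$, but $\alpha'=\alpha-e_j+e_i\notin\Lambda$. Obtain $B$ from $\Lambda$ by replacing $\alpha$ with $\alpha'$. Its sum is $\prec\tau(g)$, so by minimality $\Delta_B$ vanishes in every chart. Differentiate $\Delta_B$ along the charts $g(x+\epsilon x_ie_j)$ at $\epsilon=0$. The result is
\[
0=\sum_{\beta\in B}(\beta_j+1)\,\Delta_{B[\beta\to\beta+e_j-e_i]}(g),
\]
where the bracket denotes replacement and terms with a negative exponent are omitted. Every list here has sum $\tau(g)$. The only one that lists $\Lambda$ comes from $\beta=\alpha'$. Exactly one term is therefore nonzero, a contradiction.

\emph{The bound \eqref{eq:density}.} The functions $\phi_\alpha\circ g$ with $\alpha\in\Lambda_k$ remain independent on the first $k$ coordinates, since their least exponents are distinct. The restrictions of the fields in $\X_{I,J}$ to a $k$-dimensional affine subspace span at most $n(k+1)$ dimensions. This proves \eqref{eq:density} for $k\le d$, and larger $k$ follow.

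\emph{Comparison.} Choose an integer $Q>\max_{\alpha\in\Lambda}|\alpha|$ and put $\mu_j=Q^j$. If $\beta\succ\alpha\in\Lambda$, with last difference at $j$, then $\mu\cdot(\beta-\alpha)\ge Q^j-|\alpha|Q^{j-1}>0$. Consequently,
\[
\epsilon^{-\mu\cdot\alpha}(\phi_\alpha\circ g)(\epsilon^{\mu_1}x_1,\dots,\epsilon^{\mu_d}x_d)\longrightarrow x^\alpha\qquad(\epsilon\downarrow0),
\]
uniformly on compact sets and with all derivatives. A tuple at which the test matrix of the monomials has full column rank keeps this property for the functions on the left when $\epsilon$ is small. Its image under the rescaled chart lies in $\Omega$, and affine changes of coordinates preserve orders of vanishing. Hence $\nu_r(W)\le\nu_r(\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:few}
If $\Gamma\subseteq\N^K$ is stable and $K,\rho\ge2$, then
\[
\nu_\rho(\Gamma)\le\max\left\{\left\lceil\frac{|\Gamma_1|}\rho\right\rceil,\ \ \max_{2\le k\le K}\frac{|\Gamma_k|}{(\rho-1)k+1}+\frac{\rho K}2\right\}.
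\]
\end{lemma}

\begin{proof}
We may assume that $\nu_\rho(\Gamma)\ge2$. Let $W$ be the span of the monomials with exponents in $\Gamma$. It is invariant under invertible diagonal scalings and under the substitutions $x_j\mapsto x_j+\epsilon x_i$ for $0\le i<j$, which include translations. These maps preserve orders of vanishing, so they permute the regular tuples and preserve $W^\circ$. Invariance under scalings shows that $W^\circ$ is spanned by monomials. Differentiating the substitutions in $\epsilon$ shows that their exponent set $\Gamma^\circ$ is stable.

The space $W^\circ$ is spanned by nonzero polynomials that each vanish to order $\rho$ somewhere. Let $x_k$ be the last variable occurring in $W^\circ$, so that $k\ge1$. If $k=1$, then $W^\circ$ consists of univariate polynomials of degree less than $|\Gamma_1|$. Counting roots gives $\nu_\rho(W)=\nu_\rho(W^\circ)\le\lceil|\Gamma_1|/\rho\rceil$.

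If $k\ge2$, take a spanning polynomial that depends on $x_k$, and translate it to vanish to order $\rho$ at the origin. It has a monomial of degree at least $\rho$ that is divisible by $x_k$. By stability, $\Gamma^\circ$ contains $0$ and all $ae_1+e_j$ with $0\le a\le\rho-2$ and $1\le j\le k$. These $(\rho-1)k+1$ exponents have degree less than $\rho$, so the test at the origin gives $\kappa(W^\circ)\ge(\rho-1)k+1$. Apply Lemma~\ref{lem:core} with this integer, using $\dim W^\circ\le|\Gamma_k|$.
\end{proof}

\subsection{The Higher-Order Upper Bound}\label{app:higher}

Let $r\ge3$ and $N=\lceil2n/r\rceil$, and let $\Lambda$ be a nonempty stable set satisfying \eqref{eq:density}. We prove $\nu_r(\Lambda)\le N$ in three cases, the last of which involves an absolute constant $r_0$. With $n_0=225r_0^4$, Cases 2 and 3 cover all $n\ge n_0$. Lemma~\ref{lem:monomial} then gives the upper bound in Theorem~\ref{thm:block}(3).

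\paragraph{Case 1: $r\ge2n$.}
If $\alpha\in\Lambda$, then $|\alpha|e_1\in\Lambda$, so $|\alpha|<|\Lambda_1|\le2n$. A polynomial of degree less than $r$ that vanishes to order $r$ at the origin is zero. One probe therefore suffices.

\paragraph{Case 2: $n\ge225r^4$.}
Put $K=\lceil5\sqrt n\rceil$. Since $\frac2r-\frac3{2r-1}\ge\frac1{5r}$ and $\frac{rK}2\le3r\sqrt n\le\frac n{5r}$, we have
\begin{equation}\label{eq:slack}
\frac{3n}{2r-1}+\frac{rK}2\le\frac{2n}r\le N .
\end{equation}
Let $j_0\ge0$ be the largest index with $3e_{j_0}\in\Lambda$. Stability and \eqref{eq:density} give $\binom{j_0+3}3\le n(j_0+1)$, so $j_0\le\sqrt{6n}\le K/2$. By stability again, every member of $\Lambda$ has degree at most two in the variables after $x_{j_0}$.

For $b=0,1,2$, define the stable set
\[
\Gamma^b=\{\alpha\in\N^K:\alpha+be_{K+1}\in\Lambda\}.
\]
We claim that $\nu_{r-b}(\Gamma^b)\le N$ for each $b$.
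\begin{itemize}
\item For $b=0$, use Lemma~\ref{lem:few}, \eqref{eq:density} and \eqref{eq:slack}, noting that $\frac{k+1}{(r-1)k+1}\le\frac3{2r-1}$ for $k\ge2$.

\item For $b=1$, fix $1\le k\le K$. The exponents $\alpha+e_j$, with $\alpha\in\Gamma^1_k$ and $j\in\{0,k+1,\dots,K+1\}$, are distinct members of $\Lambda_{K+1}$. Since $(k+1)(K+2-k)\ge2(K+1)$ and $K\ge4$,
\[
|\Gamma^1_k|\le\frac{n(K+2)}{K+2-k}\le\frac35\,n(k+1).
\]
Also $\frac{k+1}{(r-2)k+1}\le\frac2{r-1}$. Lemma~\ref{lem:few} gives $\nu_{r-1}(\Gamma^1)\le\frac{6n}{5(r-1)}+\frac{rK}2$. This is at most $N$ by \eqref{eq:slack}, because $\frac6{5(r-1)}\le\frac3{2r-1}$ for $r\ge3$.

\item For $b=2$, every $\alpha\in\Gamma^2$ is supported on the first $j_0$ coordinates. The exponents $\alpha+e_i+e_j$ with $j_0<i\le j\le K+1$ are thus distinct members of $\Lambda_{K+1}$. There are at least $(K+2)^2/8$ such pairs $(i,j)$, so
\[
\nu_{r-2}(\Gamma^2)\le|\Gamma^2|\le\frac{8n}{K+2}\le2\sqrt n\le N .
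\]
\end{itemize}

By Lemma~\ref{lem:generic}, choose $N$ points whose projections to $\R^K$ work for all three sets at once. Suppose that a nonzero polynomial $\phi$ with exponents in $\Lambda$ vanishes to order $r$ at these points. Let $b\le2$ be its degree in the variables after $x_K$. Some derivative of order $b$ in those variables is a nonzero polynomial in $x_1,\dots,x_K$. By stability, its exponents lie in $\Gamma^b$. It vanishes to order $r-b$ at the projected points, a contradiction.

\paragraph{Case 3: $n<225r^4$ and $r\ge r_0$.}
Put $u=\lfloor r/7\rfloor$. Fix $r_0\ge7$ so that $u^5>720\cdot225r^4$ and $2u^2\ge5r$ for all $r\ge r_0$. Then $\binom{u+5}5>6n$, so \eqref{eq:density} forces $ue_5\notin\Lambda$. By stability,
\begin{equation}\label{eq:tail}
\sum_{i\ge5}\alpha_i<u\qquad\text{for every }\alpha\in\Lambda .
\end{equation}
Define
\[
\Theta=\Big\{\alpha\in\Lambda:\sum_{i\ge2}\alpha_i\le r-2\Big\},\qquad \Lambda'=\{\alpha\in\N^d:\alpha+2ue_2\in\Lambda\}.
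\]

\emph{Points on a line give $\nu_r(\Theta)\le N$.} Take $N$ distinct points on the $x_1$-axis, and suppose that a nonzero polynomial with exponents in $\Theta$ vanishes to order $r$ at them. Expand it in the variables $x_2,\dots,x_d$, and take a nonzero coefficient of a monomial of degree $b\le r-2$. This coefficient is a polynomial in $x_1$ with $N$ roots of multiplicity at least $r-b$. By stability, $N(r-b)e_1+be_2\in\Lambda$. If $b=0$, then $|\Lambda_1|>Nr\ge2n$. If $b\ge1$, then
\[
|\Lambda_2|>(b+1)(r-b)N\ge2(r-1)N\ge\tfrac32rN\ge3n .
\]
Both conclusions contradict \eqref{eq:density}.

\emph{Points on a grid give $\nu_{5u}(\Lambda')\le N$.} Take the integer points
\[
G=\{\gamma\in\N^d:u\gamma\in\Lambda'\}.
\]
By \eqref{eq:tail}, they are supported on the first four coordinates. The exponents $u\gamma+ae_1+a'e_2$, with $\gamma\in G$ and $0\le a,a'<u$, are distinct members of $\Lambda_4$. Hence $|G|\le5n/u^2\le N$.

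Suppose that a nonzero polynomial $\psi$ with exponents in $\Lambda'$ vanishes to order $5u$ on $G$. Let $x^\alpha$ be a monomial of $\psi$ of largest total degree. In each variable $x_i$, apply the divided difference with the $\alpha_i+1$ nodes $\lfloor a/u\rfloor$, $0\le a\le\alpha_i$, where repeated nodes have their usual meaning in terms of derivatives. The resulting functional is a linear combination of derivatives at points of $G$. By \eqref{eq:tail}, their orders are at most
\[
\sum_i\min(u-1,\alpha_i)<5u ,
\]
so the functional annihilates $\psi$. On the other hand, it sends $x^\alpha$ to $1$ and annihilates $x^\beta$ whenever some $\beta_i<\alpha_i$. Every other monomial of $\psi$ has this property. The coefficient of $x^\alpha$ is therefore zero, a contradiction.

Finally, use Lemma~\ref{lem:generic} to choose $N$ points that work for both $\Theta$ and $\Lambda'$. Let $\phi$ have exponents in $\Lambda$ and vanish to order $r$ at these points. Each derivative of $\phi$ of order $2u$ in $x_2,\dots,x_d$ has exponents in $\Lambda'$, by stability, and vanishes to order $r-2u\ge5u$. All these derivatives are therefore zero. So $\phi$ has degree at most $2u-1\le r-2$ in $x_2,\dots,x_d$. Its exponents lie in $\Theta$, and hence $\phi=0$. \qed

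\subsection{Proof of Theorems~\ref{thm:block} and~\ref{thm:full}}

\paragraph{First order.}
By Lemma~\ref{lem:generic}, $N_1(L,\X)=\dim W\le\dim\X$. For $L=\sum_ie^{\theta_i}$, the map $X\mapsto\phi_X$ is injective, because the functions $e^{\theta_i}$ are independent over the polynomials. This proves both first-order formulas. A second-order probe imposes at most $d+1$ conditions, so the same loss gives $M_2(d,s)\ge D/(d+1)$.

\paragraph{Lower bounds at every order.}
Consider
\begin{equation}\label{eq:curve}
L(w,t)=t+\sum_{j=1}^nw_je^{jt}.
\end{equation}
Let $I$ index $w$, and let $J$ index $t$ together with $m-1$ unused coordinates. The defect space contains the $2n$ independent functions $e^{jt}$ and $te^{jt}$. On functions of $t$ alone, an order-$r$ probe imposes at most $r$ conditions. Thus $N_r(n,m)\ge\lceil2n/r\rceil$ for every $r$, including $r=2$.

For $\X_1$, take $n=d-1$ in \eqref{eq:curve}. The affine field $\partial_t-\sum_jjw_j\partial_{w_j}$ contributes the additional defect $1$. This gives $M_r(d,1)\ge\lceil(2d-1)/r\rceil$ for every $r$.

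\paragraph{The remaining statements.}
Appendix~\ref{app:second} proves the second-order upper bounds. For $m\ge2$, Theorem~\ref{thm:false} with $q=\lfloor m/2\rfloor$ gives equality in Theorem~\ref{thm:block}(2), after adding an unused coordinate to $J$ if $m$ is odd. For $m=1$, the bounds already coincide. Appendix~\ref{app:higher} proves the higher-order upper bound for blocks, and taking $I=J=\{1,\dots,d\}$ gives it for $\X_1$. \qed

\subsection{Proof of the Corollaries}

\paragraph{Corollary~\ref{cor:instance}.}
The defect space has dimension $d(d+1)-a$, so Lemma~\ref{lem:generic} gives the value of $N_1$. The lower bound on $N_2$ holds because each probe imposes at most $d+1$ conditions. The upper bound is Theorem~\ref{thm:full}.

\paragraph{Corollary~\ref{cor:data}.}
Let $W$ consist of the functions $\langle\nabla L_\xi(\theta),X(\theta)\rangle$ on $\Xi\times\Omega$, and test their values and $\theta$-gradients. Lemmas~\ref{lem:generic}--\ref{lem:restrict} cover this test. The restriction of a defect to $\Xi\times(S\cap\Omega)$ still depends only on $X|_S$, so the argument of Appendix~\ref{app:second} gives $\nu(W)\le n+\lfloor m/2\rfloor$. Lemma~\ref{lem:generic} gives the almost sure statement.

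\paragraph{Corollary~\ref{cor:equiv}.}
On $\Omega\times\R^c$, take the loss $\langle z,f(\theta)\rangle$ and the affine field $(X(\theta),-B^\top z)$. Its defect is $\langle z,R(\theta)\rangle$. The stated linear system says exactly that this defect vanishes to order two at each $(p_i,z_i)$. By Theorem~\ref{thm:full} in dimension $d+c$ and Lemma~\ref{lem:generic}, these probes almost surely certify all affine fields. Every solution then has $R\equiv0$. The converse is immediate.

\paragraph{Corollary~\ref{cor:single}.}
Apply Theorem~\ref{thm:block}(3) with $n=m=d$ and $r=2d$, followed by Lemma~\ref{lem:generic}. For the second statement, the loss \eqref{eq:curve} with $n=d-1$ needs at least $\lceil(2d-1)/(2d-2)\rceil=2$ probes. \qed

\end{document}
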